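# The Largest Dimension for Sparse Factor Modelling of Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Qiao, Wang and Wang estimate the sparse loading space of $p$ functional time series of length $n$ under the condition $\log p=o(n)$. We determine how far this condition can be relaxed when the curves are infinite-dimensional. We assume that a bounded number of series load on the factors, and that these series are Gaussian and geometrically mixing, with a dominant lag-one autocovariance and errors no rougher than the factors. The errors are independent and identically distributed over time, with arbitrary cross-sectional dependence. The critical dimension is then $p\asymp n^{n-1}$. Below it, an estimator that does not know the covariance operator is consistent. Above it, every estimator is asymptotically orthogonal to the true space in the worst case. For sub-Gaussian errors we find the order of the critical $\log p$ for every factor spectrum of infinite rank. For eigenvalues $j^{-\beta}$ it is $n\log n$, $n\log^2n$ or $n^{3-\beta}$ according as $\beta>2$, $\beta=2$ or $1<\beta<2$. The main tool extends a counting bound for induced paths to a graph built from the sample itself.

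*Keywords:* Functional time series; Inducibility; Minimax lower bound; Sparse factor model; Ultra-high dimension; Weight operator.

## 1 Introduction

Large panels of serially dependent curves arise in finance, demography and climatology. Theory for them usually rests on the concentration of sample autocovariance functions at the uniform rate $(\log p/n)^{1/2}$, where $p$ is the number of series and $n$ their length (Fang et al., 2022; Guo and Qiao, 2023). This confines the dimension to $\log p=o(n)$, just as for scalar data, although each observation is now an entire curve.

In this paper we ask how large $p$ can actually be in the factor model of Guo et al. (2021),

$$
\mathbf Y_t(\cdot)=\mathbf A\mathbf X_t(\cdot)+\boldsymbol\varepsilon_t(\cdot),\qquad t=1,\dots,n. \tag{1}
$$

Here $\mathbf X_t$ consists of $r$ latent curves, $\mathbf A$ is a sparse $p\times r$ real matrix, and $\boldsymbol\varepsilon_t$ is white noise with unrestricted cross-sectional covariance. Those authors estimate the column space of $\mathbf A$ by thresholding sample autocovariances in Hilbert–Schmidt norm and applying sparse principal component analysis. Their Theorem 4 assumes sub-Gaussian tails and $\log p=o(n)$. For a bounded number of nonzero loadings it gives at best the rate $(\log p/n)^{1/2}$.

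Later work has refined the weighting for scalar series (Qiao et al., 2025) and developed white noise tests for exponentially many functional series (Chang et al., 2026). In scalar sparse principal component analysis with bounded signal, $\log p=o(n)$ is necessary (Birnbaum et al., 2013; Cai et al., 2013; Vu and Lei, 2013). On the other hand, Delaigle and Hall (2012) showed that infinite dimensionality can make classification much easier. We know of no published result that locates the dimension limit of model (1).

We locate it when the number of *active* series, those with nonzero loadings, is bounded. These series are assumed to be Gaussian, mixing and infinite-dimensional, with lag-one dependence that is visible in every direction (Condition 3). Our contributions are as follows.

First, for errors that are independent and identically distributed (i.i.d.) over time, consistent estimation is possible if $p/n^{n-1}\to0$ and impossible if $p/n^{n-1}\to\infty$. This determines the critical $p$ itself, and not only its logarithm, up to a constant factor. The answer is the same for every factor spectrum of infinite rank.

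Second, suppose that the errors are also sub-Gaussian in the sense of Guo et al. (2021). The critical value of $\log p$ then has order $n(\log n+R_n^2)$, where

$$
R_n=\sum_{j\le n}\lambda_j^{1/2}+\Big(n\sum_{j>n}\lambda_j\Big)^{1/2} \tag{2}
$$

and $\lambda_1\ge\lambda_2\ge\cdots$ is the normalized factor spectrum. To first order, the tail assumption gains nothing for smooth factors. For rough factors it raises the limit substantially.

Third, we prove a distribution-free inequality on which the first result rests. Its starting point is the bound of Pippenger and Golumbic (1975) on the number of induced cycles in a graph, whose weighting argument is presented and sharpened by Král' et al. (2019). That argument needs a fixed graph. Ours depends on the whole sample, and we show that this costs only a constant factor.

Section 2 describes the estimator. Sections 3 and 4 treat general and sub-Gaussian errors, respectively, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

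**Notation.** Let $\mathbb H=L_2(\mathcal U)$ for a compact interval $\mathcal U$, and let $x\otimes x$ be the operator $f\mapsto\langle x,f\rangle x$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ the usual order. The rows of $\mathbf A$ are $\mathbf a_i^{\mathrm T}$, and $S=\{i:\mathbf a_i\ne\mathbf 0\}$. For $p\times r$ matrices with orthonormal columns we use the loss of Guo et al. (2021),

$$
\mathcal D(\widehat{\mathbf A},\mathbf A)=\{1-r^{-1}\operatorname{tr}(\widehat{\mathbf A}\widehat{\mathbf A}^{\mathrm T}\mathbf A\mathbf A^{\mathrm T})\}^{1/2}.
$$

It equals 0 for identical column spaces and 1 for orthogonal ones. Positive constants $c$ and $K$ may change between occurrences. They depend only on the fixed quantities $r,s,L,\alpha$ introduced below.

## 2 Methodology

### 2.1 Model Setup and Estimation Procedure

We take $r$ as known. For a nonnegative trace-class operator $\Sigma$ and $0<d<\operatorname{rank}\Sigma$, define

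$$
W_d(\Sigma)=(\Sigma+\mu I)^{-1},\quad\text{where }\mu>0\text{ solves }\operatorname{tr}\{\Sigma(\Sigma+\mu I)^{-1}\}=d.
$$

Put $d=\lceil\log^2n\rceil+1/2$. Given $y_1,\dots,y_n\in\mathbb H$, let

$$
W=W_d\Big(n^{-1}\sum_{t=1}^ny_t\otimes y_t\Big),\qquad h_{tu}=d^{-1}\langle y_t,Wy_u\rangle.
$$

The sequence passes the *path test* with margin $\kappa$ if $W$ is defined and

$$
\max_th_{tt}\le2,\qquad \min_th_{t,t+1}-\max_{|t-u|\ge2}h_{tu}\ge\kappa. \tag{3}
$$

Let $m=\lfloor n/3\rfloor$, and let $\mathcal T$ be the set of even integers in $[2m+2,n]$. For each series put

$$
\widehat W_i=W_{c_0n}\Big(m^{-1}\sum_{t=1}^mY_{ti}\otimes Y_{ti}\Big).
$$

The procedure uses three constants $\kappa,c_0,K_0$ and has three steps.

1. Let $\widehat J$ be the set of series that pass the path test.
2. Let $\hat k$ maximize $\sum_{t=2}^n\langle Y_{tl},Y_{t-1,l}\rangle$ over $l\in\widehat J$. For $i\le p$ and $l\in\widehat J$, compute
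$$
T_{il}=\sum_{t\in\mathcal T}\langle Y_{ti},\widehat W_{\hat k}Y_{t-1,l}\rangle,\qquad V_i=\sum_{t\in\mathcal T}\langle Y_{ti},\widehat W_{\hat k}Y_{ti}\rangle .
$$
3. Form the matrix $\widetilde{\mathbf T}$ with entries $T_{il}\,1\{|T_{il}|>K_0(V_i\log p)^{1/2}\}$. Let $\widehat{\mathbf A}$ consist of its $r$ leading left singular vectors.

If step 2 is undefined, $\widehat{\mathbf A}$ is arbitrary. Screening individual coordinates and then using the survivors to estimate the rest is familiar from sparse principal component analysis (Birnbaum et al., 2013; Cai et al., 2013).

### 2.2 Weight Operator

Guo et al. (2021) use a weight matrix that acts across series. The operator $W_d$ instead acts within each curve, where it puts about $d$ directions on an equal footing. The matrix $(h_{tu})$ is a multiple of the ridge hat matrix, so it can be computed from the inner products of the $n$ curves.

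Since $d\gg\log n$, every single $h_{tu}$ of an active series is close to an autocorrelation at lag $|t-u|$. Join two curves by an edge when $h_{tu}$ exceeds a suitable level. Condition (3) then says that the resulting graph is exactly the path $1,2,\dots,n$.

An i.i.d. sequence rarely produces this graph. Each new curve must be adjacent to its predecessor and to no earlier curve. The $n-1$ regions so described are disjoint, so the product of their probabilities is at most $(n-1)^{-(n-1)}$. The difficulty is that the regions depend, through $W$, on curves not yet drawn. Theorem 1 overcomes this.

## 3 Theoretical Properties

Fix integers $1\le r\le s$ and a constant $L\ge4$. Let $C$ be a covariance operator on $\mathbb H$ with trace one, infinite rank and nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Condition 1.** $\mathbf A^{\mathrm T}\mathbf A=\mathbf I_r$ and $|S|\le s$.

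**Condition 2.** The $\boldsymbol\varepsilon_t$ are i.i.d. in $\mathbb H^p$, centred and independent of $\{\mathbf X_t\}$, with $\max_i\mathbb E\|\varepsilon_{ti}\|^2\le L$.

**Condition 3.**

(i) $\{\mathbf X_t\}$ is centred, stationary and Gaussian. The maximal correlation $\rho(k)$ between $\{\mathbf X_t\}_{t\le0}$ and $\{\mathbf X_t\}_{t\ge k}$ is at most $Le^{-k/L}$.

(ii) For unit $\mathbf v\in\mathbb R^r$ and $f\in\mathbb H$, the autocovariances $\gamma_k(\mathbf v,f)$ of $\langle\mathbf v^{\mathrm T}\mathbf X_t,f\rangle$ satisfy

$$
\gamma_0\le L\langle f,Cf\rangle,\qquad \gamma_1-\gamma_k\ge L^{-1}\langle f,Cf\rangle\quad(k\ge2).
$$

(iii) $(\varepsilon_{ti})_{i\in S}$ is Gaussian, and $\operatorname{Cov}(\varepsilon_{ti})\preceq LC$ for $i\in S$.

Let $\mathcal P(C)$ be the class of models (1) satisfying Conditions 1–3. Nonzero loadings may be arbitrarily small. The inactive series may have unrelated distributions and any contemporaneous dependence.

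Conditions 3(i) and (ii) hold, for suitable $L$, when the basis coefficients of the factors are independent rescaled copies of a Gaussian vector autoregression with isotropic innovations and a symmetric transition matrix whose eigenvalues lie in $(0,1)$. The factors simulated by Guo et al. (2021), continued beyond their 50 basis functions, have this form with $\lambda_j\propto j^{-3/2}$.

Our first theorem needs none of these conditions.

**Theorem 1.** *For each $\kappa\in(0,1]$ there is an $n_0$ with the following property. If $n\ge n_0$ and $y_1,\dots,y_n$ are i.i.d. with any distribution on $\mathbb H$, then they pass the path test with probability at most*

$$
264\,\kappa^{-1}(n-1)^{-(n-1)}.
$$

**Remark 1.** No nonrandomized test of exchangeability attains a positive level below $1/n!$, which exceeds this bound by a factor $e^{n+o(n)}$. Permutation arguments therefore cannot give Theorem 1. See Vovk (2025) for this gap between the exchangeability and i.i.d. hypotheses.

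**Theorem 2.** *Let $n,p\to\infty$.*

*(i) There are $\kappa,c_0,K_0,K$, depending only on $s$ and $L$, such that if $p/n^{n-1}\to0$, the estimator of Section 2.1 satisfies*

$$
\sup_C\ \sup_{\mathcal P(C)}\ \mathbb P\big\{\mathcal D(\widehat{\mathbf A},\mathbf A)>K(\log p)^{1/2}/n\big\}\to0 .
$$

*(ii) If $p/n^{n-1}\to\infty$, then for every $C$,*

$$
\inf_{\widehat{\mathbf A}}\ \sup_{\mathcal P(C)}\ \mathbb E\,\mathcal D^2(\widehat{\mathbf A},\mathbf A)\to1 .
$$

**Remark 2.** The transition is abrupt. Below the critical dimension the error is $O_p\{(\log n/n)^{1/2}\}$, and above it the error is asymptotically maximal. Part (i) uses no moment of the inactive series. Part (ii) holds even if the factor distribution and the nonzero block of $\mathbf A$ are known, and only the position of that block is not. For $s=1$ its example has mutually independent series.

**Remark 3.** Infinite rank is essential. Suppose that $C$ has rank $q<\infty$ and $s>r$. Take the factors (S.5) and independent $N(0,C)$ errors, and tilt the last column of $(\mathbf e_1,\dots,\mathbf e_r)$ by an angle $\vartheta$ towards some $\mathbf e_i$, $i>r$. These $p-r$ spaces are at mutual distance at least $r^{-1/2}\sin\vartheta$. Each model has Kullback–Leibler divergence at most $nq\sin^2\vartheta/2$ from the untilted one. Fano's inequality gives a risk of at least $c\min[1,\{\log p/(nq)\}^{1/2}]$, so $\log p=o(n)$ is necessary for curves of fixed rank.

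**Remark 4.** Thresholding Hilbert–Schmidt norms cannot identify the active series once $\log p/n\to\infty$. Let the inactive series be $g_{ti}\phi$, with $\|\phi\|=1$ and independent standard normal $g_{ti}$. For fixed $u$, the event that $(-1)^tg_{ti}\in[u,u+1]$ for all $t$ has probability $e^{-O(n)}$. It therefore occurs for a diverging number of series. For large $u$, their sample lag-one autocovariances exceed those of all active series in norm.

## 4 Sub-Gaussian Errors

We now add the tail assumption in Definition 1 of Guo et al. (2021).

**Condition 4.** For a fixed $\alpha>1$, all $i$ and all $f\in\mathbb H$,

$$
\mathbb E\exp\langle f,\varepsilon_{ti}\rangle\le\exp\{\alpha^2\operatorname{Var}\langle f,\varepsilon_{ti}\rangle/2\}.
$$

Let $\mathcal P_\alpha(C)$ be the corresponding subclass of $\mathcal P(C)$. To exploit Condition 4 we whiten only one side of the lagged product. Put

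$$
z_{ti}=\widehat W_i^{1/2}Y_{t-1,i},\qquad U_i=\sum_{t\in\mathcal T}\langle Y_{ti},z_{ti}\rangle,\qquad Q_i=\Big\|\sum_{t\in\mathcal T}z_{ti}\otimes z_{ti}\Big\|,
$$

and replace step 1 by

$$
\widehat J=\{i:\widehat W_i\text{ is defined and }U_i>2\alpha(LQ_i\log p)^{1/2}\}. \tag{4}
$$

The quantity $R_n$ in (2) satisfies $1\le R_n=o(n^{1/2})$. It is Holmstedt's (1970) expression for the $K$-functional of $(\lambda_j^{1/2})$ between $\ell_1$ and $\ell_2$.

**Theorem 3.** *There are positive constants $c_1,K_1,K$, depending only on $r,s,L,\alpha$, such that the following hold for every $C$ as $n,p\to\infty$.*

*(i) If $\log p\le c_1nR_n^2$, the estimator based on (4) satisfies*

$$
\sup_{\mathcal P_\alpha(C)}\mathbb P\big\{\mathcal D(\widehat{\mathbf A},\mathbf A)>K(\log p)^{1/2}/n\big\}\to0 .
$$

*(ii) If $\log p\ge n\log n+K_1nR_n^2$, then*

$$
\inf_{\widehat{\mathbf A}}\ \sup_{\mathcal P_\alpha(C)}\mathbb E\,\mathcal D^2(\widehat{\mathbf A},\mathbf A)\to1 .
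$$

**Remark 5.** Theorem 2(i) also applies to $\mathcal P_\alpha(C)$. Hence the critical $\log p$ has order $n(\log n+R_n^2)$, and it equals $\{1+o(1)\}n\log n$ whenever $R_n^2=o(\log n)$. For $\lambda_j\asymp j^{-\beta}$ the critical values of $\log p$ are as follows.

| Decay | Class $\mathcal P(C)$ | Class $\mathcal P_\alpha(C)$ |
|---|---|---|
| $\beta>2$ | $(n-1)\log n+O(1)$ | $\{1+o(1)\}\,n\log n$ |
| $\beta=2$ (Brownian motion) | $(n-1)\log n+O(1)$ | order $n\log^2n$ |
| $1<\beta<2$ | $(n-1)\log n+O(1)$ | order $n^{3-\beta}$ |

## 5 Discussion

Both lower bounds come from white noise whose distribution has atoms along a typical factor trajectory. Among enough such series, some replay their atoms in the right order and cannot be told from a true factor. Sub-Gaussianity forces the atoms to have small mass, and the cost of a replay is then governed by the squared nuclear norm of the trajectory. This is the source of the term $nR_n^2$.

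Our assumptions on the active series are stronger than those of Guo et al. (2021), who also allow growing and approximate sparsity and feedback from errors to factors. The results are asymptotic and concern fully observed curves, and the constants have not been tuned for practical use. We claim optimality for the range of $p$, but not for the rate $(\log p)^{1/2}/n$.

Three questions remain: the limiting risk when $p/n^{n-1}$ tends to a constant, the critical dimension when $s$ grows, and the effect of observing the curves on a noisy grid.

# Supplementary Material

Section S.1 proves the theorems, using three lemmas from Section S.2. "With high probability" means with probability tending to one uniformly over the class.

Call a series $l$ *strong* if $\|\mathbf a_l\|^2\ge1/(2sL^2)$, and let $S_*$ be the set of strong series. Letting $k\to\infty$ in Condition 3(ii) gives $\gamma_0\ge\gamma_1\ge L^{-1}\langle f,Cf\rangle$. Hence $\Sigma_l=\operatorname{Cov}(Y_{tl})$ satisfies

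$$
\Sigma_l\preceq2LC\quad(l\in S),\qquad \Sigma_l\succeq cC\quad(l\in S_*).
$$

## S.1 Proofs of main theoretical results

### S.1.1 Proof of Theorem 1

Let $F$ be the common distribution. Put $N=n-1$, $b=\lfloor N^{1/2}\rfloor$, $\delta=\kappa/8$ and $h(x,x')=d^{-1}\langle x,Wx'\rangle$.

If the test is passed, then all $|h_{tu}|\le2$, and some $\tau\in\delta\mathbb Z\cap[-2,2]$ satisfies

$$
h_{tt}\le2,\qquad h_{t,t+1}\ge\tau+3\delta,\qquad h_{tu}\le\tau-3\delta\quad(|t-u|\ge2) \tag{S.1}
$$

for all $t,u$. There are at most $33/\kappa$ such values of $\tau$. Fix one, and let $E\subset\mathbb H^n$ be the set where $W$ is defined and (S.1) holds. It suffices to show that $F^{\otimes n}(E)\le8N^{-N}$. We do so in four steps.

**Step 1.** We show that most small subsamples reproduce $W$. For $B\subset\{2,\dots,n\}$ with $|B|=b$, let

$$
W_B=W_d\Big(b^{-1}\sum_{t\in B}y_t\otimes y_t\Big),\qquad h_B(x,x')=d^{-1}\langle x,W_Bx'\rangle .
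$$

Call $B$ *good* for $y$ if $W_B$ is defined and $(1-\delta/4)W\preceq W_B\preceq(1+\delta/4)W$. In that case

$$
|h_B(x,x')-h(x,x')|\le(\delta/4)\{h(x,x)h(x',x')\}^{1/2}. \tag{S.2}
$$

Fix $y\in E$ and put $\zeta_t=W^{1/2}y_t$. The pairs $\xi_t=(\zeta_t\otimes\zeta_t,\|\zeta_t\|^2)$ have norm at most $3d$, using the Hilbert–Schmidt norm in the first component. For uniformly random $B$, their average over $B$ has mean squared distance at most $9d^2/b$ from their average over $\{2,\dots,n\}$. The latter is within $6d/n$ of the full average.

By Markov's inequality, at least half of the sets $B$ satisfy the hypotheses of Lemma 2 with $\eta=11db^{-1/2}$. Since $d\eta\to0$, at least half are good once $n\ge n_0(\kappa)$.

**Step 2.** Fix $z=(z_1,\dots,z_b)\in\mathbb H^b$ for which $W_d(b^{-1}\sum_jz_j\otimes z_j)$ is defined, and let $h_z$ be the associated bilinear form. Generate a random sequence as follows. Draw $y_1$ from $F$. Given $y_1,\dots,y_{t-1}$, put

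$$
D_t=\{x:\ h_z(x,x)\le3,\ \ h_z(x,y_{t-1})\ge\tau+2\delta,\ \ h_z(x,y_u)\le\tau-2\delta\text{ for all }u\le t-2\}.
$$

If $z_j\in D_t$ for some index $j$ not yet used, use the smallest such index and set $y_t=z_j$. Otherwise draw $y_t$ from $F$ conditioned on $D_t$, stopping if $F(D_t)=0$.

Let $\sigma:\{1,\dots,b\}\to\{2,\dots,n\}$ be injective with range $B$. Consider any $y\in E$ for which $B$ is good and $y_{\sigma(j)}=z_j$ for all $j$. Then $h_z=h_B$. By (S.1) and (S.2), we have $y_t\in D_t$ and $y_v\notin D_t$ for all $v>t$. Along this sequence, the procedure therefore uses index $j$ exactly at time $\sigma(j)$ and draws from $F(\cdot\mid D_t)$ at every other time $t\ge2$.

Consequently, the probability that the procedure follows the schedule $\sigma$ and produces a sequence in $E$ for which $B$ is good equals

$$
\int1\{y\in E,\ B\text{ good}\}\prod_{t\ge2,\,t\notin B}F(D_t)^{-1}\prod_{t\notin B}F(\mathrm dy_t),\qquad y_{\sigma(j)}=z_j .
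$$

Sequences with $y_t\in D_t$ and $F(D_t)=0$ for some $t\notin B$ form a null set and are omitted.

Different schedules give disjoint events, so these integrals sum to at most one. Integrate over $z\sim F^{\otimes b}$, and note that each $B$ is the range of $b!$ injections. Writing $D_t^B$ for the regions defined by $h_B$, we obtain, for $y\sim F^{\otimes n}$,

$$
b!\ \mathbb E\Big[1_E\sum_{B\text{ good}}\ \prod_{t\ge2,\,t\notin B}F(D_t^B)^{-1}\Big]\le1. \tag{S.3}
$$

**Step 3.** We bound the sum in (S.3) from below, for fixed $y\in E$. The sets

$$
O_t=\{x:\ h(x,y_{t-1})>\tau,\ \ h(x,y_u)\le\tau\text{ for all }u\le t-2\},\qquad t=2,\dots,n,
$$

are disjoint and do not depend on $B$. If $B$ is good and $x\in D_t^B$, then $h(x,x)\le4$. So (S.2) gives $|h_B(x,y_u)-h(x,y_u)|<\delta$ for all $u$, and hence $D_t^B\subset O_t$.

Put $\Pi_B=\prod_{t\ge2,\,t\notin B}F(O_t)$. By Maclaurin's inequality, the average of all $k$-fold products of $N$ nonnegative numbers is at most the $k$th power of their mean. Since $\sum_tF(O_t)\le1$, it follows that $\sum_B\Pi_B\le\binom NbN^{-(N-b)}$. Step 1 and the Cauchy–Schwarz inequality now give

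$$
\sum_{B\text{ good}}\Pi_B^{-1}\ \ge\ \frac{\binom Nb^2/4}{\sum_B\Pi_B}\ \ge\ \frac14\binom NbN^{N-b}.
$$

**Step 4.** We have $b!\binom Nb\ge N^b\{1-b(b-1)/(2N)\}\ge N^b/2$. Substituting this and Step 3 into (S.3) gives $F^{\otimes n}(E)\le8N^{-N}$. $\square$

### S.1.2 Proof of Theorem 2(i)

Take $\kappa=1/(8sL^4)$, and take $c_0$ from Lemma 3.

**Step 1.** We show that $S_*\subset\widehat J\subset S$ with high probability. Each inactive series is i.i.d., so Theorem 1 and a union bound give the second inclusion.

For $l\in S_*$, put $W_*=W_d(\Sigma_l)$ and $\zeta_t=W_*^{1/2}Y_{tl}$. The covariance of $\zeta_t$ has norm at most one and trace $d$, and $\mathbb E\|\zeta_t\|^4\le3d^2$. By Lemma 1(a), the sample covariance satisfies the hypotheses of Lemma 2 with $\eta=O_p(dn^{-1/2})$. The weight used in the test therefore lies between $\{1-o_p(1)\}W_*$ and $\{1+o_p(1)\}W_*$.

Apply Lemma 1(b) with $x=3\log n$ to all pairs $(t,u)$. Since $d\gg\log n$,

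$$
\max_{t,u}|h_{tu}-g_{|t-u|}|=o_p(1),\qquad g_k=d^{-1}\mathbb E\langle\zeta_{t+k},\zeta_t\rangle .
$$

Here $g_0=1$. Sum Condition 3(ii) over $f=W_*^{1/2}e_j$, where $(e_j)$ is an orthonormal basis. For $k\ge2$ this gives

$$
g_1-g_k\ge\frac{\|\mathbf a_l\|^2\operatorname{tr}(W_*C)}{Ld}\ge\frac{\|\mathbf a_l\|^2}{2L^2}\ge2\kappa .
$$

Thus series $l$ passes with high probability. The remaining steps use only these two inclusions and $n,p\to\infty$.

**Step 2.** We show that $\hat k$ is strong with high probability. For $l\in S$, the average $(n-1)^{-1}\sum_t\langle Y_{tl},Y_{t-1,l}\rangle$ has variance $O(1/n)$ and mean in $[\|\mathbf a_l\|^2/L,\ L\|\mathbf a_l\|^2]$. Some row has squared norm at least $1/s$, and it belongs to $\widehat J$. Hence $L\|\mathbf a_{\hat k}\|^2\ge1/(sL)-o_p(1)$, as required.

Since $|S_*|\le s$, it now suffices to analyse $T_{il}$ and $V_i$ with the weight $\widehat W=\widehat W_k$ for each fixed $k\in S_*$, and for all $l\in S$. We work on the event of Lemma 3, which belongs to $\mathcal F=\sigma(\mathbf X_t,\boldsymbol\varepsilon_t:t\le m)$.

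**Step 3.** We remove the dependence between $\widehat W$ and the last third of the sample. For $t>2m$ let $\widetilde{\mathbf X}_t=\mathbb E(\mathbf X_t\mid\mathcal F)$, and let $(\widetilde{\mathbf X}_t')$ be a copy of this sequence independent of everything else. Put

$$
\mathbf X_t'=\mathbf X_t-\widetilde{\mathbf X}_t+\widetilde{\mathbf X}_t',\qquad \mathbf Y_t'=\mathbf A\mathbf X_t'+\boldsymbol\varepsilon_t .
$$

By Gaussianity, $(\mathbf Y_t')_{t>2m}$ has the distribution of $(\mathbf Y_t)_{t>2m}$ and is independent of $\mathcal F$.

The difference $\Delta_{ti}=Y_{ti}-Y_{ti}'$ vanishes for $i\notin S$. For $i\in S$ its covariance is at most $2L\rho(m)^2C$. Lemma 3 bounds $\widehat W$ by a deterministic operator $\overline W$ with $\operatorname{tr}(\overline WC)\le Kn$. Since $n^2\rho(m)^2\to0$, Markov's inequality gives, with high probability,

$$
\sum_{2m<t\le n}\ \sum_{i\in S}\|\widehat W^{1/2}\Delta_{ti}\|^2\le1. \tag{S.4}
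$$

A prime will denote a statistic computed from $\mathbf Y'$ with the same $\widehat W$.

**Step 4.** Let $i\notin S$ and $l\in S$. Condition on $\mathcal F$ and $(\boldsymbol\varepsilon_t)_{t\in\mathcal T}$. The times $t-1$, $t\in\mathcal T$, are odd, so the variables $Y_{t-1,l}'$ keep their centred Gaussian distribution. By Lemmas 1(a) and 3, $T_{il}'$ is then centred normal with variance at most

$$
K\sum_{t\in\mathcal T}\langle\widehat WY_{ti},C\widehat WY_{ti}\rangle\le K_2V_i
$$

for a constant $K_2$. Also $|T_{il}-T_{il}'|\le V_i^{1/2}$ by (S.4). Take $K_0=2K_2^{1/2}+1$. Each event $|T_{il}'|>2(K_2V_i\log p)^{1/2}$ has conditional probability at most $2p^{-2}$. Hence all inactive rows of $\widetilde{\mathbf T}$ vanish with high probability.

**Step 5.** Let $i,l\in S$. Then $\mathbb E(T_{il}'\mid\mathcal F)=|\mathcal T|\,\mathbf a_i^{\mathrm T}\boldsymbol\Gamma\mathbf a_l$, where

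$$
\Gamma_{jj'}=\mathbb E(\langle X_{tj}',\widehat WX_{t-1,j'}'\rangle\mid\mathcal F).
$$

For unit $\mathbf v$ we have $\mathbf v^{\mathrm T}\boldsymbol\Gamma\mathbf v\ge L^{-1}\operatorname{tr}(\widehat WC)\ge cn$.

By Lemmas 1 and 3, $T_{il}'$ has conditional variance at most $Kn^2$. The sum $\sum_{t>2m}\|\widehat W^{1/2}Y_{ti}'\|^2$ has conditional mean and variance at most $Kn^2$. Together with (S.4), this gives $V_i\le Kn^2$ and $|T_{il}-T_{il}'|\le Kn$ with high probability. Thresholding then changes $T_{il}$ by at most $Kn(\log p)^{1/2}$. Combining these bounds with Step 4, we have with high probability

$$
\widetilde{\mathbf T}=\mathbf T_0+\mathbf E,\qquad \mathbf T_0=|\mathcal T|\,\mathbf A\boldsymbol\Gamma\mathbf A_{\widehat J}^{\mathrm T},\qquad \|\mathbf E\|\le Kn(\log p)^{1/2},
$$

where $\mathbf A_{\widehat J}$ consists of the rows in $\widehat J$.

The rows outside $S_*$ have total squared norm at most $1/2$, so $\mathbf A_{\widehat J}^{\mathrm T}\mathbf A_{\widehat J}\succeq\mathbf I_r/2$. Thus $\mathbf T_0$ has rank $r$, and its $r$th singular value is at least $cn^2$. With $\widehat{\mathbf P}=\widehat{\mathbf A}\widehat{\mathbf A}^{\mathrm T}$, Weyl's inequality gives $\|(\mathbf I-\widehat{\mathbf P})\widetilde{\mathbf T}\|\le\|\mathbf E\|$. Therefore

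$$
\mathcal D(\widehat{\mathbf A},\mathbf A)\le\|(\mathbf I-\widehat{\mathbf P})\mathbf A\|\le\frac{2\|\mathbf E\|}{cn^2}\le\frac{K(\log p)^{1/2}}n.\qquad\square
$$

### S.1.3 Proof of Theorem 2(ii)

**Step 1.** We reduce the lower bound to the construction of an i.i.d. sequence that occasionally imitates the factors. Let the $\mathbf u_t$ be i.i.d. in $\mathbb H^r$ with independent $N(0,C)$ components, and put

$$
\mathbf X_t=(\mathbf u_t+\mathbf u_{t-1})/\sqrt2. \tag{S.5}
$$

This process satisfies Conditions 3(i) and (ii). Let $P_X$ be the distribution of $(\mathbf X_1,\dots,\mathbf X_n)$.

Suppose that $F$ is a random centred distribution on $\mathbb H^r$ such that $\int\|\mathbf v^{\mathrm T}\mathbf z\|^2F(\mathrm d\mathbf z)\le3$ for all unit $\mathbf v$. Suppose also that, for some probability measure $P'$,

$$
\mathbb E\,F^{\otimes n}\ge\pi P',\qquad d_{\mathrm{TV}}(P',P_X)\le\epsilon. \tag{S.6}
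$$

Fix any $s\times r$ matrix $\mathbf A_0$ with orthonormal columns, and form $M=\lfloor p/s\rfloor$ disjoint blocks of $s$ series. Give every series independent $N(0,C)$ errors. Choose a block $I$ uniformly and add the common component $\mathbf A_0\mathbf X_t$ to it. To each other block $j$ add the extra error $\mathbf A_0\mathbf Z_{tj}$, where the $\mathbf Z_{tj}$ are i.i.d. over $t$ from an independent copy $F_j$ of $F$. Given $I$ and the $F_j$, this model lies in $\mathcal P(C)$, because $L\ge4$.

We claim that every estimator has average risk

$$
\mathbb E\,\mathcal D^2\ge1-\epsilon-1/(M\pi). \tag{S.7}
$$

Replacing $P_X$ by $P'$ changes the risk by at most $\epsilon$. By (S.6), the trajectory $(\mathbf Z_{tj})_{t\le n}$ can be generated by *marking* block $j$ with probability $\pi$, drawing from $P'$ if it is marked, and drawing from a fixed remainder distribution otherwise.

Let $\mathcal J$ consist of $I$ and the marked blocks. Given $\mathcal J$ and the data, $I$ is uniform on $\mathcal J$. The loading spaces of different blocks are orthogonal, so the conditional mean of $1-\mathcal D^2$ is at most $1/|\mathcal J|$. Finally, $|\mathcal J|-1$ is binomial with parameters $M-1$ and $\pi$, which gives $\mathbb E|\mathcal J|^{-1}\le1/(M\pi)$. This proves (S.7).

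**Step 2.** We construct $F$ by wrapping the factor process around a circle. Define $\mathbf x_0,\dots,\mathbf x_n$ by (S.5), with fresh innovations and indices modulo $n+1$. Any $n$ consecutive terms involve $n+1$ distinct innovations, so they have distribution $P_X$.

Fix $k>4r$ and put $w=1/(n+1+k)$. Let $\mathcal G$ be the event

$$
\sup_{\|\mathbf v\|=1}\frac1{n+1}\sum_t\|\mathbf v^{\mathrm T}\mathbf x_t\|^2\le2,\qquad \Big\|\sum_t\mathbf x_t\Big\|^2\le k(n+1).
$$

Since $\mathbb E\|\sum_t\mathbf x_t\|^2=2r(n+1)$, Markov's inequality and the law of large numbers give $\mathbb P(\mathcal G^c)\le2r/k+o(1)$.

On $\mathcal G$, let $F$ place mass $w$ on each $\mathbf x_t$ and mass $kw$ on $-k^{-1}\sum_t\mathbf x_t$. On $\mathcal G^c$, let $F$ be the point mass at zero. In both cases $F$ is centred and obeys the required moment bound.

Let $P'$ be the distribution of $(\mathbf x_1,\dots,\mathbf x_n)$ given $\mathcal G$. The event $\mathcal G$ is invariant under cyclic shifts, so each of the $n+1$ windows of length $n$ has conditional distribution $P'$. A sample from $F$ selects the indices of a given window, in order, with probability $w^n$. These $n+1$ events are disjoint. Thus (S.6) holds with $\epsilon=\mathbb P(\mathcal G^c)$ and

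$$
\pi=(n+1)w^n\,\mathbb P(\mathcal G)\ge e^{-k-1}\,\mathbb P(\mathcal G)\,n^{-(n-1)}.
$$

If $p/n^{n-1}\to\infty$, then $M\pi\to\infty$. By (S.7), the lower limit of the minimax risk is at least $1-2r/k$. Letting $k\to\infty$ completes the proof. $\square$

### S.1.4 Proof of Theorem 3

**Step 1.** We prove part (i). By Steps 2–5 of Section S.1.2, it suffices to show that the set (4) satisfies $S_*\subset\widehat J\subset S$ with high probability.

For $i\notin S$, condition on $(Y_{ti})_{t\notin\mathcal T}$. Then $U_i$ is sub-Gaussian with variance proxy

$$
\alpha^2\sum_{t\in\mathcal T}\langle z_{ti},\operatorname{Cov}(\varepsilon_{ti})z_{ti}\rangle\le\alpha^2LQ_i .
$$

So $\mathbb P(i\in\widehat J)\le p^{-2}$, which gives the second inclusion.

For $i\in S_*$, use the coupling (S.4) with $\widehat W=\widehat W_i$. On the event of Lemma 3, Lemma 1 gives

$$
\mathbb E(U_i'\mid\mathcal F)\ge cn\operatorname{tr}(\widehat W^{1/2}C)\ge cnR_n,\qquad
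\operatorname{Var}(U_i'\mid\mathcal F)\le Kn\operatorname{tr}(C\widehat W^{1/2}C\widehat W^{1/2})\le Kn .
$$

Lemma 1(c) gives $Q_i'\le Kn$ with high probability. By (S.4), $Q_i^{1/2}\le(Q_i')^{1/2}+1$ and

$$
|U_i-U_i'|\le\Big(\sum_{t\in\mathcal T}\|Y_{t-1,i}\|^2\Big)^{1/2}+\Big(\sum_{t\in\mathcal T}\|Y_{ti}'\|^2\Big)^{1/2}=O_p(n^{1/2}).
$$

Hence, with high probability, $U_i\ge cnR_n$ while the threshold in (4) is at most $K(n\log p)^{1/2}$. For small enough $c_1$ this gives $i\in\widehat J$.

**Step 2.** For part (ii), we construct a sub-Gaussian $F$ to use in (S.6). Draw $(\mathbf x_1,\dots,\mathbf x_n)$ from $P_X$. On $\mathbb H^r$ define

$$
\Omega=\Big(\sum_t\mathbf x_t\otimes\mathbf x_t\Big)^{1/2},\qquad \Lambda=\Omega/\operatorname{tr}\Omega,\qquad \ell_t=\langle\mathbf x_t,\Lambda^{-1}\mathbf x_t\rangle,
$$

with the inverse taken on the span of the $\mathbf x_t$. Then $\sum_t\ell_t=(\operatorname{tr}\Omega)^2$. Put $\theta=(\alpha^2-1)/(\alpha^2+1)$ and $w_t=\theta e^{-\ell_t}/(2n)$, and let

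$$
F=\Big(1-2\sum_tw_t\Big)N(0,\Lambda)+\sum_tw_t(\delta_{\mathbf x_t}+\delta_{-\mathbf x_t}).
$$

For $\mathbf f\in\mathbb H^r$ and $q=\langle\mathbf f,\Lambda\mathbf f\rangle$ we have $\langle\mathbf f,\mathbf x_t\rangle^2\le\ell_tq$. It follows that the covariance of $F$ lies between $(1-\theta)\Lambda$ and $2\Lambda$. Since $(2j)!\ge2^j(j!)^2$,

$$
\cosh\langle\mathbf f,\mathbf x_t\rangle-1\le\sum_{j\ge1}\frac{\ell_t^j}{j!}\,\frac{(q/2)^j}{j!}\le e^{\ell_t}(e^{q/2}-1).
$$

Therefore

$$
\int e^{\langle\mathbf f,\mathbf z\rangle}F(\mathrm d\mathbf z)\le1+(1+\theta)(e^{q/2}-1)\le e^{(1+\theta)q/2}.
$$

As $(1+\theta)/(1-\theta)=\alpha^2$, the distribution $F$ is sub-Gaussian with constant $\alpha$ relative to its own covariance. This property survives linear maps and the addition of independent Gaussian errors. The models built in Step 1 of Section S.1.3 thus lie in $\mathcal P_\alpha(C)$.

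**Step 3.** A sample from $F$ selects the atoms $\mathbf x_1,\dots,\mathbf x_n$, in order, with probability

$$
\prod_tw_t=\{\theta/(2n)\}^n\exp\{-(\operatorname{tr}\Omega)^2\}.
$$

It remains to bound $\operatorname{tr}\Omega$, the nuclear norm of the map $\mathbf c\mapsto\sum_tc_t\mathbf x_t$ on $\mathbb R^n$.

In the eigenbasis of $C$, the matrix of this map consists of $r\times n$ blocks with squared Frobenius norms $n\lambda_j\chi_j$. Here the $\chi_j$ are identically distributed, with mean $r$ and variance $O(1/n)$. Each block has rank at most $r$, and the blocks with $j>n$ together have rank at most $n$. Hence

$$
\operatorname{tr}\Omega\le\sum_{j\le n}(rn\lambda_j\chi_j)^{1/2}+n\Big(\sum_{j>n}\lambda_j\chi_j\Big)^{1/2}.
$$

Put $\omega_j=\lambda_j^{1/2}\sum_{i\le n}\lambda_i^{1/2}$ for $j\le n$ and $\omega_j=n\lambda_j$ for $j>n$. The Cauchy–Schwarz inequality gives $(\operatorname{tr}\Omega)^2\le2rn\sum_j\omega_j\chi_j$, and $\sum_j\omega_j\le R_n^2$. By Chebyshev's inequality, the event $\mathcal G=\{(\operatorname{tr}\Omega)^2\le3r^2nR_n^2\}$ has probability tending to one.

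Thus (S.6) holds with $P'=P_X(\cdot\mid\mathcal G)$, $\epsilon\to0$ and

$$
\pi=\mathbb P(\mathcal G)\{\theta/(2n)\}^n\exp(-3r^2nR_n^2).
$$

Take $K_1=3r^2+\log(2/\theta)+1$. Since $R_n\ge1$, the assumption on $p$ gives $M\pi\to\infty$, and (S.7) proves part (ii). $\square$

## S.2 Auxiliary lemmas

The first lemma collects standard moment and tail bounds.

**Lemma 1.** *Under Conditions 1–3, the following hold.*

*(a) If each $\xi_t$ is a square-integrable, Hilbert-space-valued function of $(\mathbf X_{t-1},\mathbf X_t,\boldsymbol\varepsilon_{t-1},\boldsymbol\varepsilon_t)$, then*

$$
\mathbb E\Big\|\sum_t(\xi_t-\mathbb E\xi_t)\Big\|^2\le K\sum_t\mathbb E\|\xi_t-\mathbb E\xi_t\|^2 .
$$

*(b) If $\zeta,\zeta'$ are centred and jointly Gaussian, with covariances at most $D$, then $\operatorname{Var}\langle\zeta,\zeta'\rangle\le K\operatorname{tr}D^2$. With probability at least $1-4e^{-x}$,*

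$$
|\langle\zeta,\zeta'\rangle-\mathbb E\langle\zeta,\zeta'\rangle|\le K\{(x\operatorname{tr}D^2)^{1/2}+x\|D\|\}.
$$

*(c) Let $l\in S$, let $B$ be a bounded operator, and let $\zeta_t=BY_{tl}$ have covariance $D$. For any set of $q$ times, $\|\sum_t\zeta_t\otimes\zeta_t\|\le K(q\|D\|+\operatorname{tr}D)$ with probability at least $1-e^{-q/2}$.*

*Proof.* (a) For $|t-u|\ge2$, the variables $\xi_t$ and $\xi_u$ are independent given the factors. The covariance of corresponding coordinates thus equals that of their conditional means. It is at most $\rho(|t-u|-1)$ times the product of their standard deviations. Summing over coordinates and times gives the claim.

(b) For centred Gaussian $\xi$ with covariance $D_0$, we have $\operatorname{Var}\|\xi\|^2=2\operatorname{tr}D_0^2$. By Lemma 1 of Laurent and Massart (2000),

$$
\mathbb P\big\{\big|\|\xi\|^2-\operatorname{tr}D_0\big|>2(x\operatorname{tr}D_0^2)^{1/2}+2x\|D_0\|\big\}\le2e^{-x}.
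$$

Apply these facts to $\xi=\zeta\pm\zeta'$, for which $D_0\preceq4D$.

(c) By (a), the joint covariance of the $\zeta_t$ is dominated by that of $q$ independent $N(0,KD)$ variables. By Jensen's inequality, the expected norm of the map $\mathbf c\mapsto\sum_tc_t\zeta_t$ is at most its value in that independent case. The Chevet–Gordon inequality (Gordon, 1985) bounds the latter by $(Kq\|D\|)^{1/2}+(K\operatorname{tr}D)^{1/2}$. The norm is a supremum of centred Gaussian variables with variances at most $K\|D\|$. It therefore exceeds its mean by $(Kq\|D\|)^{1/2}$ with probability at most $e^{-q/2}$. $\square$

The second lemma explains why $d$ is a half-integer: this makes $W_d$ stable even across gaps in the spectrum.

**Lemma 2.** *Let $d\in\{3/2,5/2,\dots\}$ and $W=W_d(\Sigma)$. Suppose that a nonnegative trace-class operator $\Sigma'$ satisfies*

$$
\|W^{1/2}(\Sigma'-\Sigma)W^{1/2}\|\le\eta,\qquad |\operatorname{tr}\{W(\Sigma'-\Sigma)\}|\le\eta,
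$$

*where $d\eta\le1/100$. Then $W_d(\Sigma')$ is defined, and*

$$
(1-20d\eta)W\preceq W_d(\Sigma')\preceq(1+20d\eta)W .
$$

*Proof.* Write $W=(\Sigma+\mu I)^{-1}$ and $g(x)=\operatorname{tr}\{\Sigma'(\Sigma'+e^x\mu I)^{-1}\}$. The first hypothesis gives

$$
(1+\eta)^{-1}W\preceq(\Sigma'+\mu I)^{-1}\preceq(1-\eta)^{-1}W .
$$

With the second, this gives $|g(0)-d|\le2d\eta$.

Write $g=\sum_jv_j$, where $v_j\in[0,1)$ are the eigenvalues of $\Sigma'(\Sigma'+e^x\mu I)^{-1}$. Then

$$
-g'=\sum_jv_j(1-v_j)\ge\tfrac12\sum_j\min(v_j,1-v_j)\ge\tfrac12\operatorname{dist}(g,\mathbb Z).
$$

The last expression is at least $1/8$ whenever $|g-d|\le1/4$. So $g(x)=d$ for some $|x|\le16d\eta$. Replacing $\mu$ by $e^x\mu$ changes the inverse by a factor between $e^{-|x|}$ and $e^{|x|}$, and the result follows. $\square$

The third lemma controls the weight computed from the first third of the sample.

**Lemma 3.** *Under Conditions 1–3 there is a $c_0>0$, depending only on $L$, such that for each $k\in S_*$, with high probability,*

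$$
\tfrac23W_{c_0n/4}(\Sigma_k)\preceq\widehat W_k\preceq2W_{4c_0n}(\Sigma_k).
$$

*On this event,*

$$
\|\widehat W_k^{1/2}C\widehat W_k^{1/2}\|\le K,\qquad cn\le\operatorname{tr}(\widehat W_kC)\le Kn,\qquad \operatorname{tr}(\widehat W_k^{1/2}C)\ge cR_n .
$$

*Proof.* Write $\Sigma=\Sigma_k$ and $\widehat\Sigma=m^{-1}\sum_{t\le m}Y_{tk}\otimes Y_{tk}$. Let $\mu_0<\mu_1$ be the ridge parameters of $\Sigma$ at the levels $d_0=4c_0n$ and $d_1=c_0n/4$. Let $D$ and $\widehat D$ be the population and sample second-moment operators of $\zeta_t=(\Sigma+\mu_0I)^{-1/2}Y_{tk}$. Then $\|D\|\le1$ and $\operatorname{tr}D=d_0$.

We first show that $\|\widehat D-D\|\le1/2$ with high probability. Split $\mathbb H$ into the span of the eigenvectors of $D$ with eigenvalues above $\omega$, which has dimension at most $d_0/\omega$, and its orthogonal complement.

For unit $f$, Lemma 1(a) shows that the Gaussian vector $(\langle f,\zeta_t\rangle)_{t\le m}$ has covariance at most $K\mathbf I_m$. By Lemma 1(b), $|\langle f,(\widehat D-D)f\rangle|\le1/8$ except with probability $4e^{-cm}$. A $1/4$-net then gives $\|\widehat D_{11}-D_{11}\|\le1/4$ except with probability $4\cdot9^{d_0/\omega}e^{-cm}$.

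For the other blocks, $D_{12}=0$ and $\|D_{22}\|\le\omega$. Lemma 1(c) gives $\|\widehat D_{22}\|\le K(\omega+d_0/m)$ with high probability, and $\|\widehat D_{12}\|^2\le\|\widehat D_{11}\|\,\|\widehat D_{22}\|$. Choosing first $\omega$ and then $c_0\le1$ small enough proves the bound on $\widehat D-D$. Consequently,

$$
\tfrac12(\Sigma+\mu I)\preceq\widehat\Sigma+\mu I\preceq\tfrac32(\Sigma+\mu I)\qquad\text{for all }\mu\ge\mu_0 .
$$

By Lemma 1(a) and (b), $\operatorname{tr}\{\widehat\Sigma(\Sigma+\mu_iI)^{-1}\}=\{1+o_p(1)\}d_i$ for $i=0,1$. Hence, with high probability, $\operatorname{tr}\{\widehat\Sigma(\widehat\Sigma+\mu I)^{-1}\}$ is above $c_0n$ at $\mu_0$ and below it at $\mu_1$. The sample ridge parameter therefore exists and lies between them, which proves the first assertion.

Since $cC\preceq\Sigma\preceq2LC$, the bounds on the norm and on $\operatorname{tr}(\widehat W_kC)$ follow at once.

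For the last bound, let $\sigma_j\ge c\lambda_j$ be the eigenvalues of $\Sigma$, and put $H=\sum_j\sigma_j(\sigma_j+\mu_1)^{-1/2}$. The square root is operator monotone, so $\operatorname{tr}(\widehat W_k^{1/2}C)\ge cH$. We have $H\ge d_1\mu_1^{1/2}$, and at most $2d_1\le n$ eigenvalues reach $\mu_1$. Moreover,

$$
\sum_{\sigma_j\ge\mu_1}\sigma_j^{1/2}\le\sqrt2H,\qquad \sum_{\sigma_j<\mu_1}\sigma_j\le2\mu_1d_1\le2H^2/d_1 .
$$

By the Cauchy–Schwarz inequality, $cR_n\le\sqrt2H+2(2n/d_1)^{1/2}H\le KH$. $\square$
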